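# The bandwidth threshold of powerful and equivariant message-passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Node identifiers make message-passing networks universal, even with one-bit messages, provided that the network is deep enough. We determine what changes when every layer must be equivariant to a permutation of the identifiers. On graphs with $n$ nodes, universality then has a threshold at $\Theta(n\log n)$ bits per message. Below the threshold, no equivariant network is universal, whatever its depth, memory or local computing power. Above it, an equivariant network matches the optimal depth of unconstrained networks up to a constant factor. When permutations act linearly on the messages, we find the exact threshold for bounded-degree graphs: dimension $n(n-3)/2$. In particular, structural message-passing with equivariant layers is not universal at any width, contrary to the theorem published with it. Its large messages are nevertheless close to necessary: every equivariant network needs $n^{1-o(1)}$ bits per message to test whether a cubic graph is connected or bipartite.

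## 1 Introduction

Message-passing neural networks (MPNNs) without identifiers are limited by the Weisfeiler–Leman (WL) test [1, 2]. Identifiers remove this limit [3], because the nodes can use them to describe the graph to each other. If the messages are small, the description is sent in pieces over many layers. The drawback is that the computation now depends on an arbitrary labelling.

Vignac, Loukas and Frossard [4] proposed to keep the identifiers and to make every layer commute with their permutation. In their structural message-passing (SMP) network, each node transmits an $n\times c$ matrix with one row per identifier. They stated that SMP is universal on unattributed graphs when $c$ is twice the maximum degree. They also observed that the powerful equivariant architectures known to them all use more memory than MPNNs. This raises a question that is independent of the architecture: *how large must the messages of a powerful and equivariant network be?*

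We answer it for arbitrary message spaces, permutation actions and local functions. Consider graphs of diameter at most $\Delta$ and messages of $B$ bits. Without equivariance, the optimal depth of a universal network is $\Theta(\Delta+n^2/B)$ for every $B\ge1$. With equivariance, it is still $\Theta(\Delta+n^2/B)$ when $B\ge Cn\log n$, but it is **infinite** when $B\le(1/4-\varepsilon)\,n\log n$.

Both sides of the threshold come from the same fact: a message is fixed by every symmetry of what its sender knows. A node therefore cannot cut a highly symmetric object into pieces and send them in turn. For the lower bound, we exhibit graphs in which every node is stuck with such an object. For the upper bound, we show that an object that cannot be cut always has a description of $O(n\log n)$ bits, even in a dense graph.

The same method shows that SMP is not universal, and identifies the smallest linear message space that is. It also gives tight or nearly tight bounds for cycle detection, connectivity and diameter, three of the tasks on which SMP was evaluated.

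**Notation.** Graphs are simple and unattributed, with node set $V=\{1,\dots,n\}$. The set of neighbors of $i$ is $N_i$. The group $\mathfrak S_n$ acts on graphs by relabelling, and $\mathrm{Sym}(X)$ is the subgroup that fixes every node outside $X$. Logarithms are in base 2.

## 2 Related work

### 2.1 Permutation equivariant graph neural networks

The standard higher-order architectures are bounded by a level of the WL hierarchy [2, 5], and hence fail on the graphs of Cai, Fürer and Immerman (CFI) [6]. Symmetric circuits explain this phenomenon in general [7], and Bhattacharyya [8] recently used them to study the parameter cost of symmetry. These results restrict the operations that a network performs. We leave the operations unrestricted, so our networks are not bounded by any WL level, and we constrain only the messages. Our use of CFI graphs is close in spirit to Hella's lower bounds for quantifiers of bounded arity [9].

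Bechler-Speicher et al. [10] proved that identifiers bring no additional power if every layer is *invariant* to them. This corresponds to the trivial action in our model.

### 2.2 Non-equivariant graph neural networks

Loukas [3, 11] derived lower bounds on the product of depth and width from communication complexity. Cui et al. [12] proved bounds of this kind for simulating a WL step. Such bounds can always be met by adding layers, whereas our main lower bounds hold at every depth. Random identifiers [13, 14] give up exact equivariance and are outside our model.

In distributed computing, Barrière et al. [15] studied labels that can be distinguished but not ordered. Our indistinguishability lemma adapts Angluin's covering argument for anonymous networks [16], and our analysis of flooding follows Topkis [17]. We do not know of an earlier bandwidth threshold for equivariant computation.

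## 3 Equivariant message-passing

### 3.1 Model

**Layers.** Node $i$ starts in the state $h_i^{(0)}=(i,N_i)$. Layer $l$ has a message space $M_l$ and computes

$$z^{(l)}_{j\to i}=\mu^{(l)}\big(h_j^{(l-1)},i\big)\in M_l,\qquad h_i^{(l)}=u^{(l)}\Big(h_i^{(l-1)},\ \{(j,z^{(l)}_{j\to i}):j\in N_i\}\Big).$$

The state spaces are arbitrary. So are the functions $\mu^{(l)}$ and $u^{(l)}$, which only need to be defined on arguments that occur. The *bandwidth* is $\max_l\log|M_l|$.

**Equivariance.** A network is *equivariant* if $\mathfrak S_n$ acts on every state and message space, and all the functions $\mu^{(l)},u^{(l)}$ commute with these actions. SMP with equivariant message, aggregation and update functions is a special case. Node $j$ sends its local context in $\mathbb R^{n\times c}$, and the receiver does the rest of the computation.

The *orbit bandwidth* of an equivariant network is the maximum of $\log|\mathfrak S_n\cdot z|$ over all $l$ and $z\in M_l$. It is at most the bandwidth, and it is finite even for real-valued messages. We prove our lower bounds on bits for this smaller quantity, so invariant information may be sent free of charge.

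**Pooling.** A network is *universal* on a class of graphs if the final state of each node $i$ determines the isomorphism type of its connected component, rooted at $i$. This is exactly what is needed to read out every labelling-independent function of that component. Graph-level answers are computed from the multiset of labelling-independent node readouts.

Two graphs $G,G'$ are *indistinguishable* by an equivariant network if there is a bijection $\beta$ of $V$ such that, for all $i$, the final states $h_i(G)$ and $h_{\beta(i)}(G')$ lie in the same orbit. Such graphs receive the same graph-level answer. Since $\pi\cdot h_i(G)=h_{\pi(i)}(\pi\cdot G)$, a network is not universal if two non-isomorphic rooted components give states in the same orbit.

### 3.2 Analysis

All proofs are given in the appendices.

**Expressive power.** Let $\mathcal S_{n,\Delta}$ be the class of graphs on $V$ whose components have diameter at most $\Delta$.

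**Theorem 1 (Bandwidth threshold).** *There is an absolute constant $C$ with the following property. Let $\varepsilon>0$, let $n$ be large enough in terms of $\varepsilon$, let $3\le\Delta<n$, and let $B\ge1$ be an integer.*

1. *Among all networks of bandwidth at most $B$ that are universal on $\mathcal S_{n,\Delta}$, the minimum depth is $\Theta(\Delta+n^2/B)$.*
2. *If $B\le(1/4-\varepsilon)\,n\log n$, no equivariant network of orbit bandwidth at most $B$ is universal on $\mathcal S_{n,\Delta}$, at any depth.*
3. *If $B\ge Cn\log n$, some equivariant network of bandwidth at most $B$ and depth at most $\Delta+\lceil 8n^2/B\rceil$ is universal on $\mathcal S_{n,\Delta}$.*

The first part is a standard baseline, and the other two are our main result. The hard instances are incidence graphs of projective planes. Each node learns its two-hop neighborhood, but is then unable to pass on anything useful about it. The obstruction already appears for one small pattern.

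**Corollary 1.** *The minimum bandwidth of an equivariant network that decides whether a graph contains the 14-node Heawood graph as a subgraph is $\Theta(n\log n)$.*

**Linear actions.** In practice, messages are real tensors on which permutations act linearly. In this case the threshold can be found exactly.

**Theorem 2 (Dimension threshold).** *Let $n\ge40$. Consider equivariant networks whose message spaces are finite-dimensional real representations of $\mathfrak S_n$.*

1. *If all irreducible constituents of the message spaces have dimension less than $n(n-3)/2$, then two non-isomorphic graphs of maximum degree 3 are indistinguishable. They can be taken connected and cubic when $20$ divides $n$.*
2. *If $n>4d+2$, a network of depth $\Delta$ with messages of dimension $n(n-3)/2$ is universal on the graphs of $\mathcal S_{n,\Delta}$ with maximum degree at most $d$.*

The constituents of $\mathbb R^{n\times c}$ have dimensions $1$ and $n-1$, whatever the value of $c$.

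**Corollary 2.** *There are two non-isomorphic connected cubic graphs on 40 nodes that no SMP with equivariant message, aggregation and update functions distinguishes, at any depth or width.*

The representation theorem of [4] (Theorems 2 and 3 there) and its universality corollary therefore fail for equivariant layers. Their proof encodes adjacency by orthogonality of unit-norm rows, and assumes that these rows can be chosen equivariantly. This is already impossible in a triangle. In the context of one node, the rows of the other two are equal by symmetry, so they cannot be orthogonal. The remaining results of [4] are not affected.

## 4 Implementation

We now describe the network of Theorem 1(3). The *row* of a node $v$ is the pair $(v,N_v)$, and a *packet* is a set of rows of distinct nodes. A non-equivariant network can forward the $r$ unsent rows with the smallest identifiers. An equivariant network has to forward whole orbits of rows, and one orbit may contain $\Theta(n)$ rows of $n$ bits each.

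**Messages.** Let $\mathcal M_r$ be the set of packets whose stabilizer in $\mathfrak S_n$ has at most $r$ orbits on their rows. The size of these orbits turns out not to matter.

**Lemma 1.** *For an absolute constant $C_0$ and all $n\ge2$, we have $\log|\mathcal M_r|\le C_0\,n\log n+2rn$.*

**Selection.** In each $\mathfrak S_n$-orbit of packets, fix a representative $P$. Let $\mathrm{sel}(P)$ be the union of $r$ orbits of its stabilizer on its rows, or all of $P$ if there are fewer orbits. Set $\mathrm{sel}(\pi\cdot P)=\pi\cdot\mathrm{sel}(P)$. This is well defined, because the stabilizer of $P$ fixes $\mathrm{sel}(P)$. The map is equivariant, takes values in $\mathcal M_r$, and returns either the whole packet or at least $r$ of its rows.

**Layers.** Each node stores the rows that it knows and the rows that it has sent. At every layer, it applies $\mathrm{sel}$ to its known but unsent rows and sends the result to all its neighbors.

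**Proposition 1.** *Suppose that at every layer each node broadcasts either all its known unsent rows or at least $r$ of them. After $\Delta+\lceil n/r\rceil$ layers, every node knows its whole component.*

**Complexity.** The table summarizes the message sizes, including the results of the next section. One bit suffices for each of these tasks if the layers need not be equivariant.

| Task | Necessary at any depth | Sufficient |
|---|---|---|
| Universality | $(1/4-o(1))\,n\log n$ bits | $O(n\log n)$ bits |
| Universality, bounded degree, linear action | dimension $n(n-3)/2$ | dimension $n(n-3)/2$ |
| $k$-cycles, degree $d$, with $s=(d-1)^{\lceil k/2\rceil-1}$ | $s\log(n/s)$ bits | $4s\log n$ bits |
| Connectivity, bipartiteness, diameter of cubic graphs | $\Omega(n\log\log n/\log n)$ bits | $n$ bits |

## 5 Structural tasks

### 5.1 Cycle detection

**Theorem 3.** *Fix $d,k\ge3$, let $s=(d-1)^{\lceil k/2\rceil-1}$, and let $n$ be large. Every equivariant network that detects cycles of length $k$ in graphs of maximum degree $d$ has orbit bandwidth at least $s\log(n/s)$. Bandwidth $4s\log n$ suffices, at depth $\lceil k/2\rceil-1$.*

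The bandwidth must thus grow exponentially with the cycle length, and additional layers can save at most a constant factor. For equivariant networks, this instance of the bottleneck described by Alon and Yahav [18] cannot be removed by depth.

### 5.2 Connectivity, bipartiteness and diameter

**Theorem 4.** *Consider the tasks of deciding connectivity, deciding bipartiteness, and approximating the diameter within any fixed factor. For each of them and for infinitely many $n$, every equivariant network that solves the task on cubic graphs has orbit bandwidth $\Omega(n\log\log n/\log n)$. Bandwidth $n$ suffices on all graphs.*

The upper bound is attained by propagating one binary column of a local context. For these tasks, messages of the type used by SMP are therefore optimal up to a logarithmic factor.

## 6 Conclusion

Equivariance at every layer replaces the usual trade-off between depth and bandwidth by a threshold. Below $\Theta(n\log n)$ bits, universality is impossible. Above it, equivariance costs at most a constant factor in depth.

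Our lower bounds concern exact, deterministic equivariance and communication along the edges of the input graph. They do not apply to random identifiers, or to a virtual node with unrestricted aggregation. Our upper bounds concern communication, and we make no claim that their local functions are efficient or easy to learn. The leading constant in Theorem 1 remains open, as does the polylogarithmic gap between Theorems 4 and 1 for universality on cubic graphs.

## A Tools for the lower bounds

Fix an equivariant network and a family of graphs on $V$. For rooted graphs $(G,i)$ and $(G',i')$ from this family, let $\Phi(G,i;G',i')$ be a possibly empty set of permutations. Each of them must map $i$ to $i'$, and the neighbors of $i$ in $G$ onto the neighbors of $i'$ in $G'$. For an edge $ij$ of $G$, let $H_{j\to i}$ be the group generated by the elements of $\Phi(G,j;G,j)$ that fix $i$.

**Lemma 2.** *Suppose that for every $\pi\in\Phi(G,i;G',i')$ and every $j\in N_i$, there is $\sigma\in\Phi(G,j;G',\pi(j))$ with $\sigma(i)=i'$ such that*

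$$\sigma^{-1}\pi\ \text{ fixes every message that is fixed by }H_{j\to i}.\tag{1}$$

*Then $h^{(l)}_{i'}(G')=\pi\cdot h_i^{(l)}(G)$ for all $l$ and all $\pi\in\Phi(G,i;G',i')$.*

*Proof.* We use induction on $l$, for all pairs of rooted graphs simultaneously. The case $l=0$ holds by assumption.

Let $z=\mu^{(l)}(h_j^{(l-1)}(G),i)$. The generators of $H_{j\to i}$ fix $i$, and they fix $h_j^{(l-1)}(G)$ by the induction hypothesis. They therefore fix $z$. In $G'$, the message from $\pi(j)$ to $i'$ is

$$\mu^{(l)}\big(\sigma\cdot h_j^{(l-1)}(G),\sigma(i)\big)=\sigma\cdot z=\pi\cdot z,$$

where the last equality is (1). All the arguments of $u^{(l)}$ at $i'$ are thus the images under $\pi$ of its arguments at $i$. Equivariance of $u^{(l)}$ concludes the proof. ∎

We sometimes pad a graph with isolated nodes. At each layer, the states of isolated nodes all lie in one orbit, so we define $\Phi$ only for the other nodes.

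For $K\le\mathfrak S_n$, call $a$ and $b$ equivalent if $a=b$ or the transposition $(a\,b)$ belongs to $K$. This is an equivalence relation, because $(a\,c)=(a\,b)(b\,c)(a\,b)$ for distinct $a,b,c$. We call its classes the *transposition classes* of $K$. The group $K$ permutes these classes and contains the symmetric group of each.

The next lemma is an elementary case of the support arguments used for symmetric circuits [7].

**Lemma 3.** *Let $K\le\mathfrak S_n$ have index less than $\binom ns$, with $s\le n/2$. Suppose that $K\supseteq\mathrm{Sym}(Z)$ with $|Z|>n/2$. Then there is a $K$-invariant set $S\subseteq V\setminus Z$ such that $|S|<s$ and $K\supseteq\mathrm{Sym}(V\setminus S)$.*

*Proof.* The transposition class containing $Z$ is the only one with more than $n/2$ elements. Its complement $S$ is therefore $K$-invariant, and the index of $K$ is at least $\binom n{|S|}$. Since $|S|<n/2$, this forces $|S|<s$. ∎

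## B Proof of Theorem 1

### B.1 Below the threshold

Let $q=p^2$, where $p$ is the largest odd prime with $2(q^2+q+1)\le n$. By the prime number theorem, $q=(1-o(1))\sqrt{n/2}$. There are a Desarguesian plane and a non-Desarguesian Hall plane of order $q$ [19]. Their incidence graphs are $(q+1)$-regular, with girth 6 and diameter 3. They are not isomorphic, because the Desarguesian plane is self-dual. We pad both with a set $Z$ of isolated nodes.

For a non-isolated node $i$, let $T(i)$ be its breadth-first tree of depth 2. Let $\Phi(G,i;G',i')$ consist of all permutations that preserve $Z$ and map $T(i)$ isomorphically onto $T(i')$. This set is nonempty for any two non-isolated nodes of either graph.

An edge $ij$ partitions the remaining non-isolated nodes into four sets:

- $A=N_j\setminus\{i\}$ and $A'=N_i\setminus\{j\}$, each of size $q$;
- $X$, the $q^2$ nodes on the side of $j$ that are not adjacent to $i$;
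- $Y$, the $q^2$ nodes on the side of $i$ that are not adjacent to $j$.

Each node of $X$ has exactly one neighbor in $A$, which divides $X$ into $q$ blocks of size $q$. In $T(j)$, the children of $i$ form $A'$, the children of the nodes of $A$ form these blocks, and $Y$ is absent. Hence

$$H_{j\to i}=W\times\mathrm{Sym}(A')\times\mathrm{Sym}(Y)\times\mathrm{Sym}(Z),$$

where $W\cong\mathfrak S_q\wr\mathfrak S_q$ permutes $A$ together with the blocks, and permutes each block freely.

Take $\pi\in\Phi(G,i;G',i')$, and choose any $\sigma\in\Phi(G,j;G',\pi(j))$ with $\sigma(i)=i'$. Both permutations send $A,A',X,Y$ to the corresponding sets of the edge $i'\pi(j)$. For $\pi$ this holds on $X$ by elimination, and for $\sigma$ it holds on $Y$ by elimination. Therefore

$$\sigma^{-1}\pi\in\mathrm{Sym}(A)\times\mathrm{Sym}(A')\times\mathrm{Sym}(X)\times\mathrm{Sym}(Y)\times\mathrm{Sym}(Z).\tag{2}$$

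Let $K\supseteq H_{j\to i}$ be the stabilizer of a message. Its transposition classes induce a $W$-invariant partition of $X$, in which every block lies inside one part. Since $W$ is 2-transitive on the blocks, this partition is either the partition into blocks or $\{X\}$.

In the first case, $K\cap\mathrm{Sym}(X)$ preserves the partition into blocks. The orbit of the message then has size

$$[\mathfrak S_n:K]\ \ge\ [\mathrm{Sym}(X):K\cap\mathrm{Sym}(X)]\ \ge\ \frac{(q^2)!}{(q!)^{q+1}}\ \ge\ 2^{\,q^2\log q-O(q^2)}=2^{(1/4-o(1))\,n\log n}.$$

For large $n$, this contradicts the bound on the orbit bandwidth.

We are thus in the second case, and $K\supseteq\mathrm{Sym}(X)$. Since $W$ induces every permutation of $A$, also $K\supseteq\mathrm{Sym}(A)$. So $K$ contains the group in (2), and condition (1) holds.

By Lemma 2, the final states of all non-isolated nodes of both graphs lie in a single orbit. This proves Theorem 1(2). ∎

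### B.2 Proof of Lemma 1

We use three published results.

- Every finite group is generated by two conjugate solvable subgroups [21]. This result relies on the classification of finite simple groups.
- A solvable subgroup of $\mathfrak S_n$ has order at most $24^{(n-1)/3}$ [22].
- The maximal solvable subgroups of $\mathfrak S_n$ form at most $2^{17n}$ conjugacy classes [23].

Combining them to count small transitive subgroups is an idea that we take from Pyber [24].

*A solvable group $Q\le\mathfrak S_n$ has $t=\lceil3\log n\rceil$ elements that generate a group with the same orbits on $V$.* To see this, let $J\le Q$, and let $\varphi(J)$ be the number of $J$-orbits minus the number of $Q$-orbits. At least $\varphi(J)$ of the $J$-orbits fill at most half of the $Q$-orbit that contains them. A uniformly random element of $Q$ moves a given point of such an orbit out of it with probability at least $1/2$.

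Some $x\in Q$ therefore fails to preserve at least $\varphi(J)/2$ of the $J$-orbits. Each of these merges with another orbit in $\langle J,x\rangle$, so $\varphi(\langle J,x\rangle)\le\frac34\varphi(J)$. Starting from the trivial group, $t$ steps give $\varphi\le n(3/4)^t<1$, as claimed.

Now let $P\in\mathcal M_r$ have stabilizer $H$. By [21], $H=\langle Q,g\rangle$ for some solvable $Q$ and some $g\in H$. Choose $x_1,\dots,x_t\in Q$ as above. The group $J=\langle x_1,\dots,x_t,g\rangle\le H$ has the same orbits as $H$ on $V$. It therefore has the same orbits on the rows of $P$, since these rows belong to distinct nodes. The packet $P$ is thus determined by $J$ and at most $r$ representative rows.

To specify $J$, we choose a maximal solvable subgroup containing $Q$, then $t$ of its elements, and then $g$. The number of choices is at most

$$\big(2^{17n}\,n!\big)\cdot24^{nt/3}\cdot n!\ \le\ 2^{C_0n\log n}.$$

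The representative rows can be chosen in at most $(n2^n+1)^r\le2^{2rn}$ ways. ∎

### B.3 Proof of Proposition 1

Fix the row $\rho$ of a node $v$. We claim that, for every $t\ge0$, a node $w$ at distance $a$ from $v$ has sent either $\rho$ or at least $rt$ distinct rows after $a+t$ layers. We use induction on $a+t$, the case $t=0$ being trivial.

Just before layer $a+t$, the node $w$ knows either $\rho$ or at least $rt$ rows. This is clear if $a=0$. Otherwise it follows from the claim for a neighbor of $w$ at distance $a-1$ from $v$. By induction, $w$ has also already sent either $\rho$ or at least $r(t-1)$ rows. During layer $a+t$, it either sends at least $r$ new rows or finishes sending everything that it knows. The claim follows in both cases.

There are at most $n$ rows in total. Taking $t=\lceil n/r\rceil$ shows that $w$ has sent $\rho$, and hence knows it. ∎

### B.4 Conclusion

For part 3, let $C=\max(2C_0,8)$ and $r=\lfloor B/(4n)\rfloor\ge B/(8n)$. Lemma 1 gives $\log|\mathcal M_r|\le B$. By Proposition 1, the network of Section 4 is universal at depth $\Delta+\lceil8n^2/B\rceil$.

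For the upper bound of part 1, each node forwards the $r$ unsent rows with the smallest identifiers, which costs at most $2rn$ bits. If $B\ge4n$, we take $r=\lfloor B/(2n)\rfloor$. Otherwise, we take $r=1$ and spread each message over $\lceil2n/B\rceil$ layers. Since $\Delta<n$, Proposition 1 gives depth $O(\Delta+n^2/B)$ in both cases.

For the lower bound of part 1, an endpoint of a path needs at least $\Delta-1$ layers to tell length $\Delta$ from length $\Delta-1$. Next, consider graphs in which node 2 is adjacent to all other nodes and node 1 is a leaf. The other $n-2$ nodes induce an arbitrary graph, whose isomorphism type must be determined by the $L$ messages that node 1 receives in a network of depth $L$. Hence $LB\ge\binom{n-2}2-\log (n-2)!=\Omega(n^2)$. ∎

### B.5 Proof of Corollary 1

The Heawood graph is the incidence graph of the Fano plane, so its copies in the incidence graph of a plane correspond to Fano subplanes. A Desarguesian plane of odd order has none, whereas a Hall plane of odd order has one [20]. The two graphs of Appendix B.1 give the lower bound, and Theorem 1(3) gives the upper bound. ∎

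## C Proof of Theorem 2

### C.1 Small representations

For $n\ge9$, the only irreducible representations of $\mathfrak S_n$ of dimension less than $n(n-3)/2$ are the trivial representation, the standard representation, and their products with the sign [25]. As a representation of the alternating group, each message space thus embeds in some $\mathbb R^{n\times c}$. A matrix that is fixed by a group $H$ has equal rows along each $H$-orbit. We obtain the following property.

**(R)** If a message is fixed by a group $H$ of even permutations, it is fixed by every even permutation that preserves each orbit of $H$ on $V$.

### C.2 The graphs

We use the construction of [6]. Let $\Gamma$ be a connected simple cubic graph, and let $t\in\mathbb F_2^{E(\Gamma)}$. For a vertex $v$ of $\Gamma$, let $F_v$ be the space of even-weight binary vectors indexed by the three edges at $v$.

The *gadget* of $v$ has four middle nodes $(v,x)$ with $x\in F_v$, and six nodes $(v,e,b)$ with $e\ni v$ and $b\in\mathbb F_2$. In the graph $G_t$, the node $(v,x)$ is adjacent to the three nodes $(v,e,x_e)$. For each edge $e=vw$, *outer edges* join $(v,e,b)$ to $(w,e,b+t_e)$.

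The graph $G_t$ is connected and cubic, with $10|V(\Gamma)|$ nodes. The choice $\Gamma=K_4$ gives 40 nodes, and larger choices give every larger multiple of 20. For other values of $n$, we pad with isolated nodes.

If $t$ has odd weight, $G_t$ is not isomorphic to $G_0$. Indeed, each gadget is a subdivided $K_4$, so all its edges lie on 6-cycles. A cycle through an outer edge has length at least 9. Isomorphisms therefore preserve gadgets, outer edges and middle nodes.

Now ask whether one can select a middle node in each gadget so that every outer edge has both or neither of its endpoints adjacent to a selected node. This amounts to solving $x_{v,e}+x_{w,e}=t_e$ for all $e=vw$, with $x_v\in F_v$. The system is solvable for $t=0$. Summing the equations shows that it is not solvable for $t$ of odd weight.

### C.3 Indistinguishability

The group $F=\prod_vF_v$ acts on the nodes by

$$g\cdot(v,x)=(v,x+g_v),\qquad g\cdot(v,e,b)=(v,e,b+g_{v,e}).$$

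A nonzero $g_v$ acts on its gadget as four transpositions, so all these permutations are even. For $e=vw$, write $(\partial g)_e=g_{v,e}+g_{w,e}$. Then $g$ maps $G_t$ onto $G_{t+\partial g}$.

For $i$ in the gadget of $v$, let $\Phi(G_t,i;G_{t'},i')$ consist of the $g\in F$ such that $g(i)=i'$ and $\partial g=t+t'$ on the three edges at $v$. We verify the hypothesis of Lemma 2 for such a $g$ and for $j\in N_i$.

If $j$ is in the same gadget as $i$, take $\sigma=g$. Otherwise $ij$ is an outer edge above some $e=vw$. Let $w_1,w_2$ be the other two neighbors of $w$. Choose $\delta\in F$, supported on $w_1$ and $w_2$, so that $\sigma=g+\delta$ satisfies $\partial\sigma=t+t'$ on $ww_1$ and $ww_2$. Then $\sigma\in\Phi(G_t,j;G_{t'},g(j))$, $\sigma(i)=i'$, and $\sigma^{-1}g=\delta$.

By (R), it remains to show that $\delta$ preserves the orbits of $H_{j\to i}$. Let $a$ be the coordinate of $\delta_{w_1}$ on $ww_1$, and define $\tau\in F$ as follows:

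- $\tau_{w_1}=\delta_{w_1}$;
- $\tau_w$ has coordinates $(0,a,a)$ on $(e,ww_1,ww_2)$;
- $\tau_{w_2}$ is any vector of $F_{w_2}$ with coordinate $a$ on $ww_2$;
- all other components are zero.

Then $\partial\tau$ vanishes on the edges at $w$, and $\tau$ fixes $i$ and $j$. So $\tau\in H_{j\to i}$, and $\tau$ agrees with $\delta$ on the gadget of $w_1$. The same argument applies to $w_2$, and $\delta$ fixes all other nodes. This proves (1).

Finally, $\Phi(G_0,i;G_t,i)$ is nonempty for every node $i$ of a gadget $v$: set $g_v=0$, and adjust the components of $g$ at the three neighbors of $v$. By Lemma 2, $G_0$ and $G_t$ are indistinguishable. This proves part 1 and Corollary 2. ∎

### C.4 Matching upper bound

The symmetric matrices with zero diagonal and zero row sums form a representation of dimension $\binom n2-n=n(n-3)/2$. Let $\Pi$ be the orthogonal projection onto it from the symmetric matrices with zero diagonal. This map is equivariant, and its kernel consists of the matrices with off-diagonal entries $a_u+a_v$, for $a\in\mathbb R^n$.

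The map $\Pi$ is injective on adjacency matrices of maximum degree at most $d$. Suppose that two of them differ by $(a_u+a_v)_{u\ne v}$. Since $n>4d+2$, for any $u\ne v$ there is a third node $w$ that is adjacent to neither of them in either graph. Hence $a_u=-a_w=a_v$. The vector $a$ is thus constant and equal to its opposite, so it is zero.

Each node sends the projection of the adjacency matrix of the edges that it knows. It decodes the messages that it receives and takes the union of the edge sets. After $\Delta$ layers, it knows its component. ∎

## D Proof of Theorem 3

Set $R=\lceil k/2\rceil-1$, so that $s=(d-1)^R$ and $2R<k$.

**Upper bound.** At layer $l\le R$, node $j$ sends to $i$ the edges of all non-backtracking walks of length at most $l$ that start at $j$ and do not begin with the edge $ji$. It can compute this set from the messages of the previous layer. The set has at most $\sum_{a=1}^R(d-1)^a\le2s$ edges, so there are at most $n^{4s}$ possible messages. After $R$ layers, node $i$ knows the edges of all non-backtracking walks of length at most $R+1$ from $i$. These include the edges of every $k$-cycle through $i$.

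**Lower bound.** There are $d$-regular graphs of girth exactly $k$ and of girth exactly $k+1$ [26]. Take disjoint copies to equalize their orders, and pad with isolated nodes.

In both graphs, the non-backtracking walks of length at most $R$ from a non-isolated node $i$ form an embedded tree $T(i)$. All these rooted trees are isomorphic, and they have fewer than $n/2$ nodes when $n$ is large. Let $\Phi(G,i;G',i')$ consist of all permutations that map $T(i)$ isomorphically onto $T(i')$.

Suppose that the orbit bandwidth is less than $s\log(n/s)\le\log\binom ns$. Let $K\supseteq H_{j\to i}$ be the stabilizer of a message. Since $K\supseteq\mathrm{Sym}(V\setminus T(j))$, Lemma 3 gives a $K$-invariant set $S\subseteq T(j)$ with $|S|<s$ and $K\supseteq\mathrm{Sym}(V\setminus S)$.

The group $H_{j\to i}$ is transitive on the $s$ leaves of $T(j)$ outside the branch of $i$, so $S$ contains none of them. The remaining nodes of $T(j)$ form a subtree of $T(i)$. The restriction of any $\pi\in\Phi(G,i;G',i')$ to this subtree extends to some $\sigma\in\Phi(G,j;G',\pi(j))$. Then $\sigma(i)=i'$, and $\sigma^{-1}\pi$ fixes $S$ pointwise, so it belongs to $K$.

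By Lemma 2, the two graphs are indistinguishable, although only the first contains a $k$-cycle. ∎

## E Proof of Theorem 4

**Upper bound.** Let $W_l(i)$ be the set of endpoints of walks of length $l$ from $i$. It satisfies $W_{l+1}(i)=\bigcup_{j\in N_i}W_l(j)$, so it can be computed equivariantly with $n$-bit messages. The sets $W_0(i),\dots,W_n(i)$ determine the size of the component of $i$, the eccentricity of $i$, and whether $i$ lies on an odd closed walk of length at most $n$. This solves the three tasks.

For the lower bound, we replace the edges of a cubic graph by butterfly networks that identifiers cannot cross. The symmetries involved are those of the Praeger–Xu graphs [27].

### E.1 Construction

Let $\Gamma$ be a simple cubic graph on $\nu\ge6$ vertices. Let $\kappa\ge2$ and $\lambda=4\kappa+1$. Form $\tilde\Gamma$ by replacing each edge with a path of $\lambda$ edges, labelled by the palindrome

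$$0,1,0,2,\dots,0,\kappa,0,\kappa,0,\dots,2,0,1,0.$$

Any $\lambda$ consecutive edges of a path in $\tilde\Gamma$ carry all the labels.

Let $e_1,\dots,e_\kappa$ be the standard basis of $\mathbb F_2^\kappa$, and let $e_0=0$. The graph $G(\Gamma)$ has nodes $(v,x)$, with $v\in\tilde\Gamma$ and $x\in\mathbb F_2^\kappa$. For each edge $vw$ with label $a$, we join $(v,x)$ to $(w,y)$ whenever $x+y\in\{0,e_a\}$. This graph is cubic, with $n=\nu(6\kappa+1)2^\kappa$ nodes.

**Lemma 4.** *Let $\Gamma,\Gamma'$ be simple cubic graphs on $\nu$ vertices. Then $G(\Gamma)$ and $G(\Gamma')$ are indistinguishable by every equivariant network of orbit bandwidth less than $\log\binom n{2^\kappa}$.*

*Proof.* Put $R=\lambda+1$, and write $D(v,\rho)$ for the ball of radius $\rho$ around $v$ in the subdivided graph. The girth is at least $3\lambda>2R+3$, so balls of radius $R+1$ are trees. A ball of radius $R$ has at most $3\lambda+7$ vertices. This is less than half of the total, which is at least $9\lambda-3$.

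The *type* of a vertex is its distance to the nearest vertex of degree 3. The types of the endpoints of an edge determine its label, and the type of a vertex determines the multiset of types of its neighbors. Consequently, any type-preserving isomorphism between two rooted balls of radius at most $R$ extends to the next radius.

For $i=(v,x)$ and $i'=(v',x')$, let $\Phi(G,i;G',i')$ consist of the permutations that send $i$ to $i'$ and that, above $D(v,R)$, have the form

$$(w,y)\mapsto(\alpha(w),\,y+\xi_w).$$

Here $\alpha$ is a type-preserving isomorphism from $D(v,R)$ onto $D(v',R)$. We also require $\xi_w+\xi_{w'}\in\{0,e_a\}$ for each edge $ww'$ of the ball with label $a$. These permutations preserve adjacency above the ball. They exist whenever $v$ and $v'$ have the same type, as one can take $\xi$ constant.

Let $j=(w,y)\in N_i$, and let $K\supseteq H_{j\to i}$ be the stabilizer of a message. By Lemma 3, there is a $K$-invariant set $S$ above $D(w,R)$ with $|S|<2^\kappa$ and $K\supseteq\mathrm{Sym}(V\setminus S)$.

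Consider a vertex $w^*$ at distance $R$ from $w$. The last $\lambda$ edges of the path from $w$ to $w^*$ carry every label $a\in\{1,\dots,\kappa\}$. Choose such an edge with label $a$. Take $\alpha$ to be the identity, with $\xi=e_a$ beyond this edge and $\xi=0$ elsewhere. The resulting permutation fixes $i$ and $j$, so it belongs to $H_{j\to i}$.

This group is therefore transitive on the $2^\kappa$ nodes above $w^*$, and $S$ contains none of them. Hence $S$ lies above $D(w,R-1)\subseteq D(v,R)$.

Given $\pi\in\Phi(G,i;G',i')$, extend its map $\alpha$ to $D(v,R+1)$, and extend $\xi$ by copying the value at the parent. Restricting to $D(w,R)$ gives some $\sigma\in\Phi(G,j;G',\pi(j))$ that agrees with $\pi$ above $D(w,R-1)$. Thus $\sigma(i)=i'$, and $\sigma^{-1}\pi$ fixes $S$ pointwise, which proves (1).

The two subdivided graphs have the same number of vertices of each type, so Lemma 2 concludes the proof. ∎

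### E.2 Conclusion

Walking along a subdivided edge and back can change $x$ arbitrarily. Hence $G(\Gamma)$ is connected exactly when $\Gamma$ is, and in that case

$$\lambda\operatorname{diam}\Gamma\ \le\ \operatorname{diam}G(\Gamma)\ \le\ \lambda(\operatorname{diam}\Gamma+3).$$

The graph $G(\Gamma)$ contains $\tilde\Gamma$ and maps homomorphically onto it. Since $\lambda$ is odd, $G(\Gamma)$ is bipartite exactly when $\Gamma$ is.

We apply Lemma 4 to three pairs:

- the cube and two disjoint copies of $K_4$, for connectivity;
- $K_{3,3}$ and the triangular prism, for bipartiteness;
- two cubic graphs with diameters $O(\log\nu)$ and $\Omega(\nu)$, for a large constant $\nu$, for the diameter.

In each case $\nu$ is fixed and $\kappa\to\infty$, so

$$\log\binom n{2^\kappa}\ \ge\ 2^\kappa\log\big(\nu(6\kappa+1)\big)=\Omega\!\left(\frac{n\log\log n}{\log n}\right).\qquad∎$$
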